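# The SVD Complexity of Weighted Singular Value Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular value thresholding (SVT) costs one singular value decomposition (SVD). Weighted singular value thresholding (WSVT) places a weight matrix $W$ inside the Frobenius norm, and is equivalent to nuclear norm penalized multivariate regression. We determine what the weight costs for algorithms built from matrix arithmetic and Lipschitz functions of singular values. Let $\kappa$ be the condition number of $W$. We prove that, in high dimension, $\kappa^{1/2-o(1)}$ sequential operations are necessary for an accurate solution. The bound is unconditional. It holds for diagonal weights with only two values, and even for algorithms tailored to the input. An algorithm using $\sqrt\kappa$ operations, up to logarithmic factors, shows that the exponent is exact.

## 1 Introduction

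The best rank $r$ approximation of $X\in\mathbb R^{m\times n}$ in the Frobenius norm can be read off from a single SVD $X=U\Sigma V^T$. The same is true of the convex relaxation
$$\min_B\ \tfrac12\|X-B\|_F^2+\tau\|B\|_*, \tag{1}$$
whose solution is $\mathbf S_\tau(X)=U(\Sigma-\tau I)_+V^T$ (Cai et al., 2010). Robust PCA (Candès et al., 2011) gives up this closed form to gain resistance to outliers. Dutta, Gong, Li and Shah (2017) proposed to gain it through a non-singular weight matrix instead:
$$\min_B\ \Phi(B):=\tfrac12\|(X-B)W\|_F^2+\tau\|B\|_*. \tag{2}$$
In their application to background estimation, $W$ is diagonal, with a large value $\lambda$ on the trusted frames and $1$ on the others. A main argument for (2) is that it should be cheap to solve. This paper asks how cheap. In particular, can (2) be solved with a number of SVDs that is nearly independent of the weight?

Problem (2) is also multivariate regression with design $W$, response $XW$ and a nuclear norm penalty (Yuan et al., 2007; Lu et al., 2012). Let $\kappa$ denote the condition number of $W$. Accelerated gradient methods and tuned alternating direction methods reach relative accuracy $\varepsilon$ with $O(\kappa\log(\kappa/\varepsilon))$ SVDs (Nesterov, 2013; Giselsson and Boyd, 2017). The estimates of Dutta et al. compare their iterates with the limit of those iterates, so they do not bound the work needed to approach the minimizer.

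Known lower bounds do not answer the question. First-order oracle bounds (Nemirovski and Yudin, 1983) restrict access to the quadratic term, whereas a WSVT solver may factor $W$, invert it, and decompose block matrices of its own design. Shu (2026) proved NP-hardness of the unbalanced Procrustes problem, but that is a non-convex relative of the dual of (2). We know of no published result that excludes a solver using polylogarithmically many SVDs.

Our main contribution is a lower bound of $\kappa^{1/2-o(1)}$ sequential operations in a model that permits all the steps just mentioned. It holds for the two-valued weights of Dutta et al. We also give an algorithm in the same model showing that the exponent cannot be raised.

Several ingredients come from elsewhere. Measuring a noncommutative computation by the rank of a coefficient matrix is due to Nisan (1991). The commutator form of this measure on free groups appears in Duchamp and Reutenauer (1997), following Connes. Encoding matrix equations by invariant subspaces is classical (Brenner, 1967). The main new step is a fan-out identity, which makes such an encoding possible with almost no loss in the condition number. It combines Prouhet's equal sums of powers with the Grothendieck group viewpoint of Almkvist (1974).

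Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 lists open questions. The proofs are in the appendices.

## 2 Solving the WSVT problem

By rescaling we take $\tau=1$ and $\sigma_{\min}(W)=1$, so that $\|W\|_2=\kappa$. We write $B^*$ for the unique minimizer of (2), and $|B|=(B^TB)^{1/2}$.

**Definition 1.** Let $L\ge2$. An *$L$-program* is a finite list of matrices that begins with $X,W,I_m,I_n$. Each later matrix is obtained from earlier matrices $Y,Z$ by one of these operations:

- (a) $Y^T$, or $[Y\ \ Z]$, or $aY+bZ$ with $|a|,|b|\le L$;
- (b) $YZ$, provided $\|Y\|_2,\|Z\|_2\le L$;
- (c) $U\varphi(\Sigma)V^T$, where $Y=U\Sigma V^T$ is an SVD and $\varphi$ is $L$-Lipschitz with $\varphi(0)=0$.

The last matrix is the output. The *depth* is the length of the longest chain of dependent operations. The scalars, the functions and the order of operations may depend on the input in any way.

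A bounded number of operations can extract a block, apply SVT, or invert a matrix whose singular values are at least $L^{-1/2}$. After a shift by a multiple of $I$, operation (c) also applies a Lipschitz function to the eigenvalues of a symmetric matrix. This gives projection onto the semidefinite cone. It also gives $|B|$, as a block of the absolute value of $\begin{bmatrix}0&B\\B^T&0\end{bmatrix}$.

Thus an iteration of a proximal, accelerated or alternating direction method, including that of Dutta et al., has bounded depth once $L$ bounds the quantities involved. Line searches and stopping rules are free.

We now describe the algorithm that attains the lower bound. Put $A=(WW^T)^{-1}$ and, for $P\succeq0$,
$$f(P)=\operatorname{tr}\big(X(A+P)^{-1}X^T\big)+\operatorname{tr}P,\qquad B(P)=X(A+P)^{-1}P .$$
Recall that $2\|B\|_*$ is the minimum of $\|U\|_F^2+\|V\|_F^2$ over factorizations $B=UV^T$, attained with $VV^T=|B|$ (Srebro et al., 2005). Minimizing over $U$ first gives
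$$2\Phi(B(P))\le f(P),\qquad f(|B|)\le2\Phi(B). \tag{3}$$

The algorithm decreases $f$ by averaging two steps. One treats the directions in which $X(A+P)^{-1}$ is large. The other approximately solves a semidefinite Procrustes problem (see Gillis and Sharma, 2018) in rescaled coordinates.

Let $K=2+\kappa+\|X\|_2$. Let $\varphi_j$ be the piecewise linear tent function with value $1$ at $2^j$ and support $[2^{j-1},2^{j+1}]$. We use $\ell=O(\log K)$ consecutive tents whose sum is $1$ on $[K^{-2},K^3]$. Let $\chi(x)=\min\{1,(x/2-1)_+\}$.

> **Algorithm 1.** Start from $B=0$ and repeat:
>
> 1. $P=|B|$, $\ M=A+P$, $\ D=I+M^{-1}$.
> 2. $Z_j=XM^{-1}\varphi_j(M)$, $\ Z=\sum_j\big(Z_j-\mathbf S_4(Z_j)\big)$.
> 3. $\Delta_1=\sum_j2^{j-1}\varphi_j(M)\,\chi(|Z_j|)\,\varphi_j(M)$.
> 4. Obtain $\Delta_2$ by $\lceil4\sqrt\kappa\rceil$ accelerated projected gradient steps from $0$, in the variable $D^{1/4}\Delta D^{1/4}$, applied to
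> $$q(\Delta)=\langle I-Z^TZ,\Delta\rangle+64\ell^2\operatorname{tr}(\Delta D\Delta)$$
> on the set $0\preceq D^{1/4}(\Delta+P/2)D^{1/4}\preceq K^4I$.
> 5. $B=B\big(P+\frac{104}{105}\Delta_1+\frac1{105}\Delta_2\big)$.

## 3 Complexity analysis

The main result is the following.

**Theorem 2.** *For every $\delta>0$ there are constants $C,\lambda_0$ with the following property. For all $\lambda\ge\lambda_0$ and $L\ge2$ there are a square matrix $X$ with $\|X\|_2\le2$ and a diagonal matrix $W$ with diagonal entries $1$ and $\lambda$ such that every $L$-program whose output $\hat B$ satisfies*
$$\|\hat B-B^*\|_F\le\lambda^{-C}\|X\|_F$$
*has depth at least $\lambda^{1/2-\delta}/\log L$.*

**Theorem 3.** *For all $X,W$ and $0<\varepsilon<1$, Algorithm 1 reaches $\|B-B^*\|_F\le\varepsilon\|X\|_F$ after $O(\sqrt\kappa\,\log^4(K/\varepsilon))$ operations of a $K^{O(1)}$-program. The constants are absolute.*

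Taking $\varepsilon=\lambda^{-C}$ in Theorem 2 and comparing with Theorem 3 determines the exponent.

**Corollary 4.** *The least $\gamma$ for which WSVT can be solved in every dimension by $(K/\varepsilon)^{O(1)}$-programs with $\kappa^\gamma\log^{O(1)}(K/\varepsilon)$ operations is $\gamma=1/2$. The answer is the same if only depth is counted, or if $W$ is required to be diagonal with two values.*

Theorem 2 places no limit on the number of operations performed in parallel. Since $L$ enters through its logarithm, the exponent is unchanged even for $L=\exp(\lambda^{o(1)})$. The hard instances have very large dimension, so the theorem concerns operation counts that do not depend on the dimension. It does not cover algorithms that manipulate individual entries.

The proof has four parts.

1. Near suitable data, the WSVT solution contains the solution $\Psi$ of a three-term equation
$$D\Psi+\Psi D+K_1\Psi K_2=\Omega,\qquad D=\operatorname{diag}(\lambda^2I,I).$$
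2. The fan-out identity lets this equation simulate the adjacency operator of the 4-regular tree to precision $\lambda^{-1/2+o(1)}$.
3. The solution must then spread to distance $\lambda^{1/2-o(1)}$ in the tree, so it has exponentially many significant singular values.
4. One operation increases a measure of this spread by a factor of at most $O(L)$.

Appendix A proves Theorem 2, and Appendix B proves Theorem 3.

## 4 Conclusion and Future Research

A weight of condition number $\kappa$ raises the dimension-free cost of accurate thresholding from one SVD to $\kappa^{1/2\pm o(1)}$ operations. Giving one group of frames a larger weight than the rest already incurs the full cost.

Two questions remain open here. The first is the joint dependence of the lower bound on $\kappa$ and $\log(1/\varepsilon)$. The second is the smallest dimension at which the lower bound takes effect.

## Appendix A. Proof of the lower bound

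Fix an integer $J\ge5$ and let $\lambda$ be large. The positive constants $C,c$ and the exponents hidden in $\lambda^{O(1)}$ depend only on $J$. The symbols of Algorithm 1 are reused with new meanings.

We use two published inequalities. Here $\|\cdot\|_{S_p}$ is the Schatten norm, and $\|\cdot\|_F=\|\cdot\|_{S_2}$.

- **Potapov and Sukochev (2011).** For $1<p<\infty$, self-adjoint operators $Y,Y'$ and an $L$-Lipschitz function $\varphi$, one has $\|\varphi(Y)-\varphi(Y')\|_{S_p}\le c_pL\|Y-Y'\|_{S_p}$.
- **Haagerup (1979).** If a function $y$ on a free group is supported on words of length at most $R$, then convolution by $y$ has operator norm at most $(R+1)^2\|y\|_{\ell^2}$.

### A.1 The fan-out identity

Consider $k$-tuples $(T_1,\dots,T_k)$ of square matrices of a common size over the polynomial ring $\mathbb R[\rho]$. We allow two moves between such tuples:

- **(M1)** change the entries by multiples of $\rho^J$;
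- **(M2)** replace every $T_i$ by $GT_iG^{-1}$, where $G$, $\rho G^{-1}$ and the new tuple have polynomial entries.

Both moves are reversible. To reverse (M2), conjugate by $\rho G^{-1}$.

**Lemma 5.** *For every $k$ there is a finite sequence of moves from a tuple $(T,\dots,T)$ to a tuple $(T_1',\dots,T_k')$ such that:*

- *$\operatorname{tr}T=\gamma\rho$ for a constant $\gamma\ne0$;*
- *$T_i'=\Pi_iT_i'\Pi_i$, where $\Pi_1,\dots,\Pi_k$ are coordinate projections with sum $I$.*

**Proof.** Call two tuples equivalent if they are joined by moves after zero blocks are appended. The classes form a commutative monoid under direct sum.

A block triangular tuple is equivalent to its block diagonal part. Indeed, conjugating $J$ times by $\operatorname{diag}(\rho I,I)$ or by $\operatorname{diag}(I,\rho I)$ multiplies the off-diagonal block by $\rho^J$, and (M1) then removes it.

For a monic $p\in\mathbb R[\rho][y]$, let $C_p$ be its companion matrix. For $x,z\in\mathbb Z^k$, let $\langle p\rangle_{x,z}$ be the class of $(\rho x_iI+z_iC_p)_i$. This class depends only on $p$ modulo $\rho^J$. Moreover,
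$$\langle p_1p_2\rangle_{x,z}=\langle p_1\rangle_{x,z}+\langle p_2\rangle_{x,z}.$$
To see this, use the basis $1,\dots,y^{\deg p_1-1},p_1,yp_1,\dots$ of $\mathbb R[\rho][y]/(p_1p_2)$. The change of basis is unitriangular, and multiplication by $y$ becomes block triangular with diagonal blocks $C_{p_1},C_{p_2}$.

Write $[x]$ for the class of the $1\times1$ tuple $\rho x$. Then $[0]=0$ and $\langle y-j\rho\rangle_{x,z}=[x+jz]$. Put $p_0=(y^J-\rho^J)/(y-\rho)$. Since $(y-\rho)p_0\equiv y^J$ modulo $\rho^J$,
$$[z]+\langle p_0\rangle_{0,z}=0 .$$
So every $[z]$ is invertible. Hence $a^x\mapsto[x]$ extends to an additive map $\iota$ from $\mathbb Z[a_1,\dots,a_k]$ to the group of invertible classes.

We have $\sum_j(-1)^j\binom Jj j^l=0$ for $0\le l<J$. By Newton's identities,
$$\prod_{j\text{ even}}(y-j\rho)^{\binom Jj}\equiv\prod_{j\text{ odd}}(y-j\rho)^{\binom Jj}\pmod{\rho^J}.$$
Applying $\langle\cdot\rangle_{x,e_i}$ gives $\iota\big(a^x(a_i-1)^J\big)=0$. Thus $\iota$ vanishes on the ideal $\mathcal I$ generated by the polynomials $(a_i-1)^J$.

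Solving a Vandermonde system, choose integers $c_0,\dots,c_{kJ}$ with $\gamma:=\sum_jjc_j\ne0$ and $\sum_jj^lc_j=0$ for $l=0,2,3,\dots,kJ$. The polynomial $h(t)=\sum_jc_jt^j$ satisfies $h(e^s)=\gamma s+O(s^{kJ+1})$. Therefore
$$h(a_1\cdots a_k)-\sum_ih(a_i)$$
vanishes to order greater than $kJ$ at $(1,\dots,1)$. Its expansion in the variables $a_i-1$ has integer coefficients, and each monomial is divisible by some $(a_i-1)^J$. So it lies in $\mathcal I$.

Let $T_0$ be the direct sum, over $j$, of $|c_j|$ copies of $(j\rho)$ when $c_j>0$ and of $jC_{p_0}$ when $c_j<0$. Since $\operatorname{tr}C_{p_0}=-\rho$, we have $\operatorname{tr}T_0=\gamma\rho$. For $z\in\{0,1\}^k$, the class of $(z_iT_0)_i$ is $\iota(h(a^z))$. It follows that $(T_0,\dots,T_0)$ is equivalent to the direct sum of the $k$ tuples $(0,\dots,T_0,\dots,0)$. Assign any appended zero coordinates to $\Pi_1$. ∎

### A.2 A three-term equation with a widely spread solution

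Let $\mathbb F_0$ be the free group on $u,v$, with identity $e$. Matrices over the group algebra $\mathbb R[\mathbb F_0]$ act on direct sums of copies of $\ell^2(\mathbb F_0)$ by left translation. Transposition denotes the adjoint. Call such a matrix *simple* if its size and word lengths are at most $C$ and its coefficients are at most $\lambda^{O(1)}$ in absolute value.

For an operator $\psi$ on $\ell^2(\mathbb F_0)$, put
$$\mathcal H\psi=\sum_{s\in\{u,u^{-1},v,v^{-1}\}}s\psi s^{-1}.$$
On diagonal operators, $\mathcal H$ is the adjacency operator of the 4-regular tree. The sphere of radius $j\ge1$ in this tree has $4\cdot3^{j-1}$ points.

**Lemma 6.**

*(i) For each integer $h\ge1$ there is a $\psi$ with $\psi_{ee}=1$ and $\|\psi\|_F^2+h^2\|\mathcal H\psi\|_F^2\le6h$.*

*(ii) For every $\psi\in S_{4/3}$ and every integer $r\ge1$,*
$$|\psi_{ee}|\le\sqrt r\,\|\mathcal H\psi\|_F+4\cdot3^{-r/2}\|\psi\|_{S_{4/3}}.$$

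**Proof.** (i) Take $\psi$ diagonal, with value $(-1/3)^j(1-j/h)_+$ on words of length $2j$ and value $0$ on words of odd length. Then $\|\psi\|_F^2\le4h/3$. The operator $\mathcal H\psi$ equals $(-1/3)^j/h$ on words of length $2j+1$ with $j<h$, and vanishes elsewhere. Hence $\|\mathcal H\psi\|_F^2=4/h$.

(ii) Let $\omega$ be diagonal, with value $\frac14(-1/3)^j$ on words of length $2j+1$ and value $0$ on words of even length. Then $\omega\in S_4$ and $\mathcal H\omega=\delta_e\delta_e^T$, so $\psi_{ee}=\langle\mathcal H\psi,\omega\rangle$. The part of $\omega$ with $j<r$ has Frobenius norm $\sqrt r/2$. The fourth power of the $S_4$ norm of the remainder is $\sum_{j\ge r}9^{-j}/64\le9^{-r}$. Apply Hölder's inequality to both parts. ∎

**Lemma 7.** *There are an integer $b\le C$, positive definite $2b\times2b$ matrices $K_1,K_2$ that are simple and have simple inverses, and a map $\mathcal R\Psi=\sum_{l\le C}\alpha_l\Psi\beta_l$ with simple rows $\alpha_l$ and columns $\beta_l$, such that the following holds. For Hilbert–Schmidt operators $\Psi$ on $\ell^2(\mathbb F_0)^{2b}$, put*
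$$\mathcal L\Psi=D\Psi+\Psi D+K_1\Psi K_2,\qquad \mathcal E(\Psi)=\langle\Psi,\mathcal L\Psi\rangle,$$
*where $D=\operatorname{diag}(\lambda^2I_b,I_b)$. Then:*

*(i) $\|\mathcal H\mathcal R\Psi\|_F^2\le C\lambda^{-1+2/J}\mathcal E(\Psi)$ for all $\Psi$.*

*(ii) Every Hilbert–Schmidt $\psi$ equals $\mathcal R\Psi$ for some $\Psi$ with $\mathcal E(\Psi)\le C(\|\psi\|_F^2+\lambda\|\mathcal H\psi\|_F^2)$.*

**Proof.** *Step 1: sixteen subspace conditions.* Let $\xi=(u,u^{-1},v,v^{-1})$. Consider these sixteen pairs $(x,y)$ of rows of length four:
$$(e_a,e_{a'})\ \ (a\ne a'),\qquad(e_1+e_a,\,e_1-e_a)\ \ (a=2,3,4),\qquad(\xi,\xi).$$
In each case $xx^T$ and $yy^T$ are positive scalars. For the $i$th pair, define the orthogonal projections $E_i=x^Tx/xx^T$ and $F_i=y^Ty/yy^T$.

Let $R$ be a $4\times4$ block operator. Then $\|E_iRF_i\|_F$ is a constant multiple of $\|xRy^T\|_F$. The first fifteen pairs control $R-I_4\otimes R_{11}$, and $\xi(I_4\otimes\psi)\xi^T=\mathcal H\psi$. Hence
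$$\|\mathcal HR_{11}\|_F\le C\max_i\|E_iRF_i\|_F,\qquad\|E_i(I_4\otimes\psi)F_i\|_F\le\|\mathcal H\psi\|_F. \tag{4}$$

*Step 2: a chain of two-term conditions.* Apply Lemma 5 with $k=16$, and evaluate at $\rho=\lambda^{-1/(2J)}$. Let the successive tuples be $T^{(0)},\dots,T^{(s)}$, of size $d\times d$. Let $G_j$ be the conjugator leading from $T^{(j)}$ to $T^{(j+1)}$, with $G_j=I$ for a move (M1). Then $d$, $s$, $\|T_i^{(j)}\|_2$, $\|G_j\|_2$ and $\rho\|G_j^{-1}\|_2$ are all at most $C$.

On $\mathcal V=\mathbb R^d\otimes\mathbb R^4\otimes\ell^2(\mathbb F_0)$, define $\mathbf G_j=\mathbf G_j'=G_j\otimes I$ for $j<s$, and
$$\mathbf G_s=\sum_i\Pi_i\otimes E_i,\qquad\mathbf G_s'=\sum_i\Pi_i\otimes(I-F_i).$$
For Hilbert–Schmidt operators $Z_0,\dots,Z_{s+1}$ on $\mathcal V$, put
$$N_j=\mathbf G_jZ_j-Z_{j+1}\mathbf G_j'\qquad(0\le j\le s).$$
Let $\operatorname{tr}_d$ be the partial trace over $\mathbb R^d$, and define
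$$R_i^{(j)}=\frac1{\gamma\rho}\operatorname{tr}_d\big((T_i^{(j)}\otimes I)Z_j\big).$$
By Lemma 5, $R:=R_i^{(0)}$ does not depend on $i$.

For a move (M2), cyclicity of the partial trace in the first factor gives
$$\gamma\rho\,(R_i^{(j)}-R_i^{(j+1)})=\operatorname{tr}_d\big((T_i^{(j)}G_j^{-1}\otimes I)N_j\big).$$
For a move (M1), the left side has norm at most $C(\|N_j\|_F+\rho^J\|Z_{j+1}\|_F)$.

At the last step, $\mathbf G_s'$ is a projection, so $N_s(I-\mathbf G_s')=\mathbf G_sZ_s(I-\mathbf G_s')$. Since $T_i^{(s)}=\Pi_iT_i^{(s)}\Pi_i$, this gives
$$\gamma\rho\,E_iR_i^{(s)}F_i=\operatorname{tr}_d\big((T_i^{(s)}\otimes I)N_s(I-\mathbf G_s')\big).$$
Summing along the chain and using (4), we obtain
$$\|\mathcal HR_{11}\|_F\le C\rho^{-2}\Big(\max_j\|N_j\|_F+\lambda^{-1/2}\max_j\|Z_j\|_F\Big). \tag{5}$$

*Step 3: the equation.* On $\mathcal V^{s+2}$, with blocks indexed by $0,\dots,s+1$, let $V$ have identity diagonal blocks, $(j+1,j)$ blocks $-\mathbf G_j$, and zeros elsewhere. Define $V'$ in the same way from the $\mathbf G_j'$. Set $b=4d(s+2)$ and
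$$U=\begin{bmatrix}I&V\\I&-V\end{bmatrix},\qquad U'=\begin{bmatrix}I&V'\\I&-V'\end{bmatrix},\qquad S=\operatorname{diag}(\sqrt\lambda\,I_b,I_b).$$
Because $V$ and $V'$ are unipotent, $V,V',U,U'$ and their inverses are simple and have norm at most $C$.

Let $\Lambda=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^{2s+4})\otimes I_{\mathcal V}$, and define
$$K_1=(\Lambda U^{-1}S)^T(\Lambda U^{-1}S),\qquad K_2=(SU'\Lambda^{-1})(SU'\Lambda^{-1})^T.$$
Write $\tilde\Psi=S\Psi S$ and $\Delta=U^{-1}\tilde\Psi U'$, each as a $2\times2$ block operator. Direct computation gives
$$\mathcal E(\Psi)=2\|\tilde\Psi_{11}\|_F^2+2\|\tilde\Psi_{22}\|_F^2+(\lambda+\lambda^{-1})\big(\|\tilde\Psi_{12}\|_F^2+\|\tilde\Psi_{21}\|_F^2\big)+\|\Lambda\Delta\Lambda^{-1}\|_F^2, \tag{6}$$
$$\tilde\Psi_{12}+\tilde\Psi_{21}=(\Delta_{11}V'-V\Delta_{22})V'^{-1}. \tag{7}$$
When $\Delta_{12}=\Delta_{21}=0$, the two terms on the left of (7) are equal.

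Define $\mathcal R\Psi=R_{11}$, where $R$ is formed as in Step 2 from $Z_0=(\Delta_{11})_{00}$.

*Step 4: proof of (i).* Assume $\mathcal E(\Psi)=1$. By (6), $\|\Delta\|_F\le C$. Also, $\Delta_{11}$ and $\Delta_{22}$ are within $\lambda^{-1}$ of their block upper triangular parts $\Delta_{11}^+$ and $\Delta_{22}^+$. By (6) and (7),
$$\|\Delta_{11}^+V'-V\Delta_{22}^+\|_F\le C\lambda^{-1/2}.$$

Let $\pi_j$ be the block row $(\mathbf G_{j-1}\cdots\mathbf G_0,\dots,\mathbf G_{j-1},I,0,\dots,0)$, with $I$ in position $j$. Let $\epsilon_j$ be the inclusion of the $j$th block, and put $Z_j=\pi_j\Delta_{11}^+\epsilon_j$. This agrees with the definition of $Z_0$ above. Since $\pi_{j+1}V\epsilon_i=0$ for $i\le j$,
$$\pi_{j+1}(\Delta_{11}^+V'-V\Delta_{22}^+)\epsilon_j=\mathbf G_jZ_j-Z_{j+1}\mathbf G_j'=N_j .$$
Thus $\|N_j\|_F\le C\lambda^{-1/2}$ and $\|Z_j\|_F\le C$. Now (5) gives (i).

*Step 5: proof of (ii).* Take $Z_0=\dots=Z_s=I_{4d}\otimes\psi$ and $Z_{s+1}=\mathbf G_sZ_s$. Then $N_j=0$ for $j<s$, and $\|N_s\|_F\le C\|\mathcal H\psi\|_F$ by (4).

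Set $\Delta_{11}=\Delta_{22}=\operatorname{diag}(Z_0,\dots,Z_{s+1})$ and $\Delta_{12}=\Delta_{21}=0$. The corresponding $\Psi$ has $\mathcal R\Psi=\psi$, and $\Lambda\Delta\Lambda^{-1}=\Delta$. The only non-zero blocks of $\Delta_{11}V'-V\Delta_{22}$ are the $N_j$. So (6) and (7) give (ii). ∎

Let $\Omega=\mathcal R^*(\delta_e\delta_e^T)$, so that $\langle\Omega,\Psi\rangle=(\mathcal R\Psi)_{ee}$. The kernel of $\Omega$ is supported on words of length at most $C$. Since $2I\preceq\mathcal L\preceq\lambda^{O(1)}I$, we may define $\Psi^*=\mathcal L^{-1}\Omega$.

**Lemma 8.** *There is a constant $C_0$ such that $\|\hat\Psi-\Psi^*\|_F\le\lambda^{-C_0}$ implies*
$$\|\hat\Psi\|_{S_{4/3}}\ge\exp(c\lambda^{1/2-2/J}).$$

**Proof.** Put $a=\mathcal E(\Psi^*)=(\mathcal R\Psi^*)_{ee}$. By Cauchy–Schwarz, $(\mathcal R\Psi)_{ee}^2\le a\,\mathcal E(\Psi)$ for all $\Psi$. Lemma 6(i) with $h=\lceil\sqrt\lambda\rceil$ and Lemma 7(ii) therefore give $a\ge c\lambda^{-1/2}$.

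If $C_0$ is large, then $\hat\psi=\mathcal R\hat\Psi$ has $\hat\psi_{ee}\ge a/2$, and $\mathcal E(\hat\Psi)\le2a$. By Lemma 7(i),
$$\|\mathcal H\hat\psi\|_F^2\le C\lambda^{-1+2/J}a\le C'\lambda^{-1/2+2/J}a^2 .$$
Take $r=\lfloor\lambda^{1/2-2/J}/(16C')\rfloor$ in Lemma 6(ii). Its first term is at most $a/4$, so $\|\hat\psi\|_{S_{4/3}}\ge3^{r/2}a/16$. Finally, $\|\hat\psi\|_{S_{4/3}}\le\lambda^{O(1)}\|\hat\Psi\|_{S_{4/3}}$. ∎

### A.3 Programs on the free group

Let $\mathbb F$ be the free group on $u,v,g$. We consider matrices $Y$ over the norm closure of $\mathbb R[\mathbb F]$, acting on $\ell^2(\mathbb F)$. Write $Y(w)$ for the matrix coefficient of $w$, and put $\|Y\|_{\ell^2}^2=\sum_w\|Y(w)\|_F^2$.

Define a kernel $\mathfrak h(Y)$ on $\mathbb F_0$ by
$$\mathfrak h(Y)_{w,w'}=Y(wgw'^{-1}).$$
For a finitely supported kernel $\Psi$, put $\Psi^\sharp=\sum_{w,w'}\Psi_{w,w'}\,wgw'^{-1}$. The words $wgw'^{-1}$ are distinct, so
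$$\|\mathfrak h(Y)\|_F\le\|Y\|_{\ell^2},\qquad\mathfrak h(\Psi^\sharp)=\Psi,\qquad\|\Psi^\sharp\|_{\ell^2}=\|\Psi\|_F .$$
Also $(\alpha\Psi\beta)^\sharp=\alpha\Psi^\sharp\beta$ for matrices $\alpha,\beta$ over $\mathbb R[\mathbb F_0]$.

Let $\mathcal P$ be the projection onto the reduced words ending in $g$. Our complexity measure is
$$\mu(Y)=\|\mathcal PY-Y\mathcal P\|_{S_{4/3}}.$$
The generators $u,v$ commute with $\mathcal P$, and $\mu(g)=1$. For $w,w'\in\mathbb F_0$, the word $wg$ ends in $g$ and $w'$ does not. So $\mathfrak h(Y)$ is a submatrix of the commutator, and
$$\|\mathfrak h(Y)\|_{S_{4/3}}\le\mu(Y). \tag{8}$$

Given an $L$-program on some finite input, freeze all of its choices. In each product, first apply $\varphi(\sigma)=\min\{\sigma,L\}$ to both factors; this changes nothing on that input. The resulting *frozen program* can be run on any bounded operators. Here operation (c) is defined by applying the odd extension of $\varphi$ to $\hat Y=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}$ and taking the upper right block.

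**Lemma 9.**

*(i) If $\mu(W)=0$, then the output $\hat B$ of a frozen $L$-program of depth $t$ satisfies $\mu(\hat B)\le(CL)^t\mu(X)$.*

*(ii) Given $t,L,\lambda$ and $\nu>0$, there is an integer $R$ with the following property. For each frozen $L$-program of depth at most $t$ with output of the same size as $X$, some noncommutative polynomial in $X,X^T,W$ of degree at most $R$ is within $\nu$ of the output in operator norm, on all square inputs with $\|X\|_2\le2$ and $0\preceq W\preceq\lambda I$.*

**Proof.** (i) Let $\mathcal J=2\mathcal P-I$. Then
$$\|\hat Y-\mathcal J\hat Y\mathcal J\|_{S_{4/3}}=2\mu(\hat Y),\qquad\varphi(\mathcal J\hat Y\mathcal J)=\mathcal J\varphi(\hat Y)\mathcal J .$$
By the Potapov–Sukochev inequality, operation (c) multiplies $\mu$ by at most a constant times the Lipschitz constant. In particular, clipping costs only a constant factor. For clipped factors, $\mu(YZ)\le L(\mu(Y)+\mu(Z))$. Operation (a) is handled by the triangle inequality. Now use induction on the depth.

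(ii) All intermediate norms are bounded in terms of $t,L,\lambda$. On a bounded interval, the odd $L$-Lipschitz functions form a compact set. They are therefore approximated to any given accuracy by finitely many odd polynomials. Polynomials of bounded degree and bounded coefficients are uniformly Lipschitz on bounded sets of operators. Induction on the depth now gives approximants whose degree and coefficients are bounded in terms of $t,L,\lambda,\nu$. ∎

**Proof of Theorem 2.** Choose $J$ with $2/J<\delta$. Put
$$\zeta=\lambda^{-C_1},\qquad\eta=\zeta^5,\qquad\theta=\zeta^6 .$$
The constant $C_1$ is chosen last, and no exponent hidden in $\lambda^{O(1)}$ depends on it.

*The instance.* Let $\mathbf D=\operatorname{diag}(D,D)$ and
$$X_\infty=\left(I+\frac\theta2\begin{bmatrix}K_1^{-1}D+DK_1^{-1}&\eta\,\Omega^\sharp\\\eta\,(\Omega^\sharp)^T&-K_2\end{bmatrix}\right)\mathbf D^{-1}.$$
Free groups are residual finite. So there is a finite quotient $\Gamma$ of $\mathbb F$ for which the quotient map is injective on a ball of any prescribed radius. We fix the radius below.

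Put $N=|\Gamma|$. For a matrix $Y$ over $\mathbb R[\mathbb F]$, obtain $Y_\Gamma$ by replacing each group element with its $N\times N$ permutation matrix in the regular representation of $\Gamma$. If $Y$ is supported in the ball, then
$$\|Y_\Gamma\|_F=\sqrt N\,\|Y\|_{\ell^2}. \tag{9}$$
The instance is $X=(X_\infty)_\Gamma$ and $W=\mathbf D_\Gamma^{1/2}$. For large $C_1$, both $X_\infty$ and $X$ have norm at most $2$. In finite dimension we omit the subscript $\Gamma$ from $D,\mathbf D,K_1,K_2$ and $\mathcal L$.

*An approximate solution of the three-term equation.* Truncate the Neumann series for $\mathcal L^{-1}\Omega$. This gives a kernel $\Psi_1$ with $\|\Psi_1-\Psi^*\|_F\le\zeta$, supported on words of length $\lambda^{O(1)}\log(1/\zeta)$. Put $Y_1=\Psi_1^\sharp$. Haagerup's inequality gives
$$\|Y_1^TY_1\|_{\ell^2}\le\|Y_1\|_2\|Y_1\|_{\ell^2}\le\lambda^{O(1)}\zeta^{-1}.$$

Let $R$ be given by Lemma 9(ii) with $t=\lceil\lambda\rceil$ and $\nu=\zeta^{12}$. Choose the ball to contain the supports of $Y_1$, $Y_1^TY_1$, $(\mathcal L\Psi_1-\Omega)^\sharp$, and all polynomials of degree at most $R$ in $X_\infty,X_\infty^T,\mathbf D^{1/2}$.

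Obtain $Y$ from $(Y_1)_\Gamma$ by clipping its singular values at $\zeta^{-2}$. Since $(\sigma-\zeta^{-2})_+\le\zeta^2\sigma^2$, equation (9) yields
$$\|Y-(Y_1)_\Gamma\|_F+\|\mathcal LY-(\Omega^\sharp)_\Gamma\|_F\le\lambda^{O(1)}\zeta\sqrt N. \tag{10}$$

*Locating the WSVT solution.* Define
$$P=\begin{bmatrix}I\\\eta Y^TK_1\end{bmatrix}K_1^{-1}\begin{bmatrix}I&\eta K_1Y\end{bmatrix},\qquad Q=\frac12\begin{bmatrix}-\eta K_1Y\\I\end{bmatrix}K_2\begin{bmatrix}-\eta Y^TK_1&I\end{bmatrix}.$$
These matrices are positive semidefinite, have norm at most $\lambda^{O(1)}$, and satisfy $PQ=0$. The matrix $\Theta=\exp\big(\frac\theta2(\mathbf DP-P\mathbf D)\big)$ is orthogonal. Put
$$X'=\Theta\big(\theta P+(I-\theta Q)\mathbf D^{-1}\big).$$

The WSVT solution for the data $X'$ is exactly $\theta\Theta P$. Indeed, $(X'-\theta\Theta P)\mathbf D=\Theta(I-\theta Q)$ has norm at most $1$. Its inner product with $\theta\Theta P$ is $\theta\operatorname{tr}P=\|\theta\Theta P\|_*$, so it is a subgradient of the nuclear norm at that point.

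Expanding the exponential shows that $X'$ is within $\lambda^{O(1)}\theta^2$, in operator norm, of
$$\Big(I+\tfrac\theta2(P\mathbf D+\mathbf DP-2Q)\Big)\mathbf D^{-1}.$$
The upper right block of the symmetric matrix $P\mathbf D+\mathbf DP-2Q$ is $\eta\mathcal LY$. Its diagonal blocks are within $\lambda^{O(1)}\eta^2\zeta^{-4}$ of $K_1^{-1}D+DK_1^{-1}$ and $-K_2$. Since $\theta=\eta^2\zeta^{-4}=\eta\zeta$, estimate (10) gives
$$\|X'-X\|_F\le\lambda^{O(1)}\theta\eta\zeta\sqrt N .$$

The map $X\mapsto B^*$ is a proximal map for the norm $\|\cdot\,W\|_F$, so it is $\lambda$-Lipschitz in the Frobenius norm. Since $P_{12}=\eta Y$, we conclude that
$$\big\|(\theta\eta)^{-1}B^*_{12}-(Y_1)_\Gamma\big\|_F\le\lambda^{O(1)}\zeta\sqrt N. \tag{11}$$

*Conclusion.* Suppose an $L$-program of depth $t$ outputs $\hat B$ with $\|\hat B-B^*\|_F\le\zeta^{12}\|X\|_F$. We may assume $t\le\lambda$. Since $\theta\eta=\zeta^{11}$, estimate (11) also holds with $\hat B$ in place of $B^*$.

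Let $\hat B_\infty$ be the output of the frozen program on $(X_\infty,\mathbf D^{1/2})$. Replace both outputs by the polynomial from Lemma 9(ii), and apply (9). This gives
$$\big\|(\theta\eta)^{-1}(\hat B_\infty)_{12}-Y_1\big\|_{\ell^2}\le\lambda^{O(1)}\zeta .$$
Hence $\hat\Psi=(\theta\eta)^{-1}\mathfrak h\big((\hat B_\infty)_{12}\big)$ is within $\lambda^{O(1)}\zeta$ of $\Psi^*$.

Choose $C_1$ so large that this distance is at most $\lambda^{-C_0}$. We have $\mu(X_\infty)\le\lambda^{O(1)}\theta\eta$. Lemma 8, inequality (8) and Lemma 9(i) now give
$$\exp(c\lambda^{1/2-2/J})\le\|\hat\Psi\|_{S_{4/3}}\le\lambda^{O(1)}(CL)^t .$$
For large $\lambda$, this forces $t\log L\ge\lambda^{1/2-\delta}$. The theorem follows, with accuracy exponent $12C_1$. ∎

## Appendix B. Proof of the upper bound

**Proof of Theorem 3.** We return to the notation of Algorithm 1. Every iterate has the form $B=X-X(A+P')^{-1}A$ with $P'\succeq0$. So $\|B\|_2\le(1+\kappa^2)\|X\|_2$, and the spectrum of $M$ lies in $[K^{-2},K^3]$. Together with the constraint in step 4, this bounds all intermediate norms and Lipschitz constants by $K^{O(1)}$. One pass uses $O(\sqrt\kappa+\ell)$ operations.

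*The gap.* Put $P^*=|B^*|$ and $Z^*=(X-B^*)A^{-1}$. Optimality of $B^*$ gives
$$N^*:=I-Z^{*T}Z^*\succeq0,\qquad N^*P^*=0,\qquad X=Z^*(A+P^*).$$
By (3), $f(P^*)=2\Phi(B^*)=\min f$. Let
$$G=2\Phi(B)-2\Phi(B^*),\qquad G_0=f(P)-f(P^*)\le G,\qquad H=P^*-P .$$
Substituting $X=Z^*(M+H)$ into $f$ gives
$$G_0=\langle N^*,P\rangle+\|Z^*HM^{-1/2}\|_F^2. \tag{12}$$

We have $\operatorname{tr}(N^*HM^{-1}H)=\operatorname{tr}(N^*PM^{-1}P)\le\langle N^*,P\rangle$, and therefore $\operatorname{tr}(HM^{-1}H)\le G_0$. Strong convexity gives $\|B-B^*\|_F^2\le G$. The inequality of Araki and Yamagami (1981) states that $\||B|-|B^*|\|_F^2\le2\|B-B^*\|_F^2$. Together these give
$$\operatorname{tr}(HDH)\le3G. \tag{13}$$

Put $\bar Z=XM^{-1}$, $E=\bar Z-Z=\sum_j\mathbf S_4(Z_j)$, and $e=\sum_j2^j\|\mathbf S_4(Z_j)\|_F^2$. Then $\|Z\|_2\le4\ell$. The rows of $\mathbf S_4(Z_j)$ lie in the spectral subspace of $M$ for $(2^{j-1},2^{j+1})$. Each eigenvalue belongs to at most two of these intervals, so $\|EM^{1/2}\|_F^2\le4e$.

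Whenever $P+\Delta\succeq0$,
$$f(P+\Delta)-f(P)=\operatorname{tr}\Delta-\operatorname{tr}(\bar Z\,\Xi\,\bar Z^T), \tag{14}$$
where
$$\Xi=\Delta-\Delta(M+\Delta)^{-1}\Delta=\Delta(M+\Delta)^{-1}M=M-M(M+\Delta)^{-1}M .$$

*The first step.* Since $0\preceq\Delta_1\preceq M$, its matrix $\Xi$ satisfies $\Xi\succeq\Delta_1/2$. The number
$$s=\operatorname{tr}(\bar Z\Delta_1\bar Z^T)=\sum_j2^{j-1}\operatorname{tr}\big(|Z_j|^2\chi(|Z_j|)\big)$$
satisfies $s\ge e/2$ and $s\ge4\operatorname{tr}\Delta_1$. By (14),
$$f(P+\Delta_1)-f(P)\le-e/8. \tag{15}$$

*The second step.* Let $\Delta\succeq-P/2$, so that $(M+\Delta)^{-1}\preceq2M^{-1}$. Put $x=\|Z\Delta M^{-1/2}\|_F$ and $y=\|EM^{1/2}\|_F$. Expand $\bar Z=Z+E$ in (14), and use the three expressions for $\Xi$ in the three resulting terms. This gives
$$f(P+\Delta)-f(P)\le\langle I-Z^TZ,\Delta\rangle+2x^2+4xy+y^2\le q(\Delta)+12e. \tag{16}$$

Write $Z=Z^*+F$, where $F=Z^*HM^{-1}-E$. Using $-H\preceq M$ and (12),
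$$\langle I-Z^TZ,H\rangle\le-\langle N^*,P\rangle-2\langle Z^*H,F\rangle+\|FM^{1/2}\|_F^2=-G_0+y^2 .$$
Let $\vartheta=1/(384\ell^2)$. The matrix $\vartheta H$ is feasible in step 4, because $\|P\|_2,\|P^*\|_2\le K^3$ and $\|D\|_2\le K^2$. By (13), the minimum $q^*$ of $q$ on the feasible set satisfies
$$q^*\le q(\vartheta H)\le-\vartheta G_0+\tfrac12\vartheta G+4\vartheta e .$$

In an eigenbasis of $D$, with $\tilde\Delta=D^{1/4}\Delta D^{1/4}$,
$$\operatorname{tr}(\Delta D\Delta)=\tfrac12\sum_{i,j}\Big(\sqrt{d_i/d_j}+\sqrt{d_j/d_i}\Big)\tilde\Delta_{ij}^2 .$$
Since $1\le d_i\le1+\kappa^2$, the quadratic $q$ has condition number at most $2\kappa$ in this variable.

For a $\beta$-smooth convex function, $k$ accelerated projected gradient steps leave an error of at most $2\beta d_0^2/(k+1)^2$, where $d_0$ is the initial distance to the minimizer (Beck and Teboulle, 2009). By strong convexity and $q(0)=0$, this is at most $8\kappa|q^*|/(k+1)^2$ here. Hence $q(\Delta_2)\le q^*/2$, and (16) gives
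$$f(P+\Delta_2)-f(P)\le-\tfrac12\vartheta G_0+\tfrac14\vartheta G+13e. \tag{17}$$

*Averaging.* The function $f$ is convex. With weights $104/105$ and $1/105$, the terms involving $e$ in (15) and (17) cancel. By (3) and $G_0\le G$, the new value of $G$ is at most $(1-\vartheta/420)G$.

Initially $G\le\kappa^2\|X\|_F^2$, and always $\|B-B^*\|_F^2\le G$. So $O(\ell^2\log(K/\varepsilon))$ passes suffice. ∎
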